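# LOG-BIT DISTRIBUTED LEARNING OVER ADVERSARIAL NETWORKS AT NEARLY FULL RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributed learning in which each of $n$ clients broadcasts one $\mathcal O(\log n)$-bit word per round without knowing who will hear it. In every round, an adaptive adversary chooses a new connected graph of degree at most $\Delta$. Known methods for this model spend about $n^2$ rounds per coordinate on accurate averaging, and about $n$ even to spread a vector held by one client. We prove that $d$-dimensional vectors can be summed exactly in $\mathcal O(\Delta n^{\zeta}d)+\mathrm{poly}(n)$ expected rounds, for every fixed $\zeta>0$. Order $d$ rounds are necessary even on a fixed network. It follows that a smooth, strongly convex learning problem with condition number $\kappa$ is solved to accuracy $\varepsilon$ in $\widetilde{\mathcal O}\big((\Delta n^\zeta d+\mathrm{poly}(n))\sqrt\kappa\log(1/\varepsilon)\big)$ rounds. The protocol combines harmonic modulation over a finite field with nested backpressure queues. Its analysis rests on a covering lemma, which shows that no connected graph can block all of these queues at once.

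## 1 INTRODUCTION

In distributed learning, clients $\mathcal V=\{1,\dots,n\}$ with private losses $f_i$ cooperate to solve

$$\min_{\boldsymbol x\in\mathbb R^d}F(\boldsymbol x)=\frac1n\sum_{i=1}^nf_i(\boldsymbol x).\tag{1}$$

The dimension $d$ is usually far larger than $n$, and far larger than one message. The LBGD-HarMo method (Anonymous, 2026) therefore has each client project its state onto a harmonic direction and broadcast the result as a single short word. Its analysis assumes a fixed graph. Its experiments suggest that learning also survives when the graph is redrawn in every round.

This raises a question of capacity: how many rounds of short broadcasts does one coordinate cost when the network keeps changing? On a fixed graph the amortized cost is constant, since coordinates can be pipelined along a spanning tree. On a changing graph no tree persists. Gossip and flooding still work, but they pay a power of $n$ for each coordinate.

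The obstacle is that a sender speaks before it knows its audience. If two neighbors accept the same packet, the sender finds out too late to tell them. Duplicates then multiply exponentially along a route. Accepting packets so rarely that a route of $n$ hops produces few duplicates costs a factor of $n$ again.

We show that this loss is avoidable. A packet may be sealed in an envelope addressed to an intermediate client, who opens the first copy and discards the rest. Envelopes may be sealed in further envelopes, and queue lengths determine the addressees. With $h$ layers of envelopes, the loss falls to about $n^{2/h}$. Our contributions are as follows.

- **Summation.** For every fixed $\zeta>0$, words of $\mathcal O(\log n)$ bits give every client the exact sum of $d$-dimensional vectors in $\mathcal O(\Delta n^\zeta d)+\mathrm{poly}(n)$ expected rounds. With $\mathcal O(\log^2n)$ bits, the amortized cost per coordinate is $\Delta\,2^{\mathcal O(\sqrt{\log n})}$ (Theorem 4.1).
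- **Learning.** Problem (1) is solved at the accelerated linear rate, with a word length independent of $d$, $\kappa$ and $\varepsilon$ (Theorem 4.2).
- **Dissemination.** On bounded-degree dynamic networks, the amortized cost of spreading one token falls from the $\mathcal O(n/\log n)$ rounds of Haeupler & Karger (2011) to $\mathcal O(n^\zeta)$, in their model.

## 2 PROBLEM DEFINITION

### 2.1 DISTRIBUTED LEARNING ON CHANGING GRAPHS

Each client knows its own index and the numbers $n\ge2$, $d$ and $\Delta\le n-1$. At the start of round $t$, an adversary chooses a connected undirected graph $\mathcal G_t$ on $\mathcal V$ with maximum degree at most $\Delta$. The adversary knows all inputs and the whole past, including earlier coin tosses. It does not know the coins of round $t$.

### 2.2 QUANTIZED BROADCAST COMMUNICATION

In each round every client tosses private coins and chooses one $m$-bit word, with no information about $\mathcal G_t$. All of its neighbors receive that word. Local computation is not charged. Apart from the degree bound and the consecutive indices, this is the model of Haeupler & Karger (2011).

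A word repeated by everyone who has heard it reaches all clients within $n$ rounds. We call this *flooding*.

In the *summation problem*, client $i$ holds a vector in $\mathbb F_p^d$, and every client must output the sum. Since a client emits only $m$ bits per round, this takes $\Omega(d\log p/m)$ rounds on every network.

### 2.3 RELATED WORK

**Decentralized Optimization.** Nedić et al. (2009) average a scalar over changing graphs in $\mathcal O(n^2\log(1/\varepsilon))$ steps and analyze quantization. Used one coordinate at a time, this costs order $dn^2$ rounds. With full-vector gossip, Kovalev et al. (2021) obtain the optimal complexity $\chi\sqrt\kappa\log(1/\varepsilon)$, where the network condition number $\chi$ has order $n^2$ on rings. Wang et al. (2024) introduce scalar communication along persistently exciting directions on fixed graphs, and Anonymous (2026) adds harmonic directions and quantization. Tyurin (2026) obtains near-optimal bandwidth bounds on fixed graphs by tree packing.

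**Dynamic Networks.** Kuhn et al. (2010) spread $k$ tokens in $\mathcal O(nk)$ rounds. Network coding improves this to $\mathcal O(nk/\log n)$ for logarithmic words, with larger gains only for longer words (Haeupler & Karger, 2011). Augustine et al. (2016) reach $\widetilde{\mathcal O}((n+k)\sqrt n)$ with centralized control and an oblivious adversary. If the adversary also sees the current words, token forwarding needs $\Omega(nk/\log n)$ rounds (Dutta et al., 2013), and a polynomial loss remains under coding at the source (Haeupler & Kuhn, 2012). We know of no earlier subpolynomial cost per coordinate in our model, even when every graph is a path.

**Backpressure and Coding.** Routing by queue differences is due to Tassiulas & Ephremides (1992). For changing graphs it was developed by Awerbuch & Leighton (1994), by Afek et al. (1997), who combine it with erasure codes, and by Awerbuch et al. (2003) for anycast. These methods send on a chosen link. The broadcast version of Neely & Urgaonkar (2009) names the forwarder in a follow-up message, which our model does not allow. We borrow the quadratic potential from this literature and the minimax step from Blackwell (1956). We also use Reed–Solomon codes (Reed & Solomon, 1960), dispersers (Sipser, 1988), and acceleration (Nesterov, 2004). The new ingredients are the covering analysis of nested envelopes and its use for summation.

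## 3 HARMONIC MODULATION WITH NESTED RELAYING

### 3.1 HARMONIC MODULATION

We cannot control which samples of a vector a client will receive. We therefore need every set of sample indices to be exciting, not only every window. Let $\omega$ generate $\mathbb F_p^\times$. For $\boldsymbol w\in\mathbb F_p^D$ and $0\le u\le p-2$, the *harmonic sample* of $\boldsymbol w$ with index $u$ is $(u,\boldsymbol\psi(u)^\top\boldsymbol w)$, where

$$\boldsymbol\psi(u)=[1,\omega^u,\omega^{2u},\dots,\omega^{(D-1)u}]^\top.\tag{2}$$

**Lemma 3.1.** *Any $D$ harmonic samples with distinct indices determine $\boldsymbol w$.*

This is the Reed–Solomon property: the vectors (2) form an invertible Vandermonde matrix.

### 3.2 NESTED RELAYING

Let $\ell=\lceil\log_2n\rceil$, fix an integer $1\le h\le\ell$, and put

$$\theta=2\ell(\ell+1),\quad K=\theta^2,\quad\delta=\frac1{10h},\quad r_0=\frac{\delta}{17\cdot19^hn},\quad\eta=\frac{r_0}{hn}.$$

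Two further integers $E,B=n^{\mathcal O(1)}$ are fixed in Appendix C.

**Data Packets.** A *run* starts with empty queues and has at most $K$ channels. In each channel some clients are sources and some others are sinks. All clients relay. A data packet carries a channel number $b$, a payload, and a weight in $\mathbb F_p$ that is initially $1$. Its *type* is $b$ and its *level* is $h+1$.

**Envelopes.** An envelope of level $k\in\{1,\dots,h\}$ is a packet with an addressee $c$ and a unique serial number. It contains one packet of level $k+1$, and its type is $(c,k)$. Client $c$ may obtain a copy from a neighbor or from inside another envelope. It then extracts the content if the serial number is new, and otherwise discards the copy.

**Prices.** A packet is *booked* at $i$ if $i$ holds it, or if it is the content of an unopened envelope addressed to $i$. Each unopened envelope counts once, however many copies it has. Let $q_i^\alpha$ be the number of packets of type $\alpha$ booked at $i$, except that $q_c^{(c,k)}=0$. For $\alpha$ of level $k$, the *price* is $\phi_i^\alpha=q_i^\alpha/B^k$.

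**Strategies.** Say that $j$ is *below $i$ for $\alpha$* if $\phi_i^\alpha\ge\eta$ and $\phi_j^\alpha\le(1-\delta)\phi_i^\alpha$. A *strategy* $\pi$ gives each client $i$ a distribution $\pi_i$ on the types with $\phi_i^\alpha\ge\eta$, together with an idle option. Its score on a graph is

$$S(\pi,\mathcal G)=\sum_{i,\alpha}\pi_i(\alpha)\,\phi_i^\alpha\cdot\#\{\text{neighbors of $i$ that are below $i$ for $\alpha$}\}.\tag{3}$$

---

**Algorithm 1** One epoch of nested relaying ($2E$ rounds)

1. Each sink consumes the data packets of its channel that it holds. The calling procedure may then release sinks and appoint sources.
2. For $E$ rounds, flood all roles, remaining supplies and packet counters. Every client can now compute all prices and follow lines 3–5.
3. Each source injects packets until its price in that channel is $1$ or its supply is exhausted.
4. While $\phi_i^\alpha>\phi_i^{(j,k)}+\phi_j^\alpha+\eta$ for some $i,j$ and some $\alpha$ of level $k+1\ge2$, take the first such triple. Client $i$ seals a packet of type $\alpha$ in a new envelope of type $(j,k)$.
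5. Freeze the prices for the rest of the epoch. Choose, by a common rule, a strategy $\pi$ maximizing $\min_{\mathcal G}S(\pi,\mathcal G)$, where $\mathcal G$ ranges over all connected graphs.
6. In each of $E$ rounds, every client $i$ does the following.
   - Draw $\alpha\sim\pi_i$ and, independently, a bit that is $1$ with probability $\delta/(2\Delta)$.
   - Broadcast $i$, the bit and, unless idle, one packet of type $\alpha$.
   - If the bit is $1$, take a copy of the packet of each neighbor that $i$ is below for that packet's type.
   - From the received indices and bits, count the number $u$ of neighbors that took $i$'s packet. Delete it if $u=1$. Otherwise keep it, and multiply its weight by $1-u$ if it is a data packet.

---

### 3.3 NETWORK EXCITATION CONDITION

After line 4, every type $\alpha$ of level $k+1\ge2$ satisfies

$$\phi_i^\alpha\le\phi_i^{(j,k)}+\phi_j^\alpha+\eta\qquad\text{for all }i,j.\tag{4}$$

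Write $\operatorname{gap}(i,j)=\max_b|\phi_i^b-\phi_j^b|$, the maximum being over channels. The central lemma says that a single strategy makes progress on every connected graph.

**Lemma 3.2.** *Let the prices lie in $[0,1]$ and satisfy (4) and $\phi_c^{(c,k)}=0$. If $N\ge2$ clients have pairwise gaps at least $1/2$, then*

$$\max_\pi\min_{\mathcal G}S(\pi,\mathcal G)\ge N/\Gamma_0,\qquad\text{where }\Gamma_0=2^{\mathcal O(h)}n^{2/h}\ell^5.$$

Two clients are *opposed* in an epoch if, in some channel, one is a sink and the other is a source with supply left after line 3. Put

$$\Gamma=16\Delta\Gamma_0/\delta^2,\qquad Q=(nK+2n^2)B^{h+1}=n^{\mathcal O(h)}.$$

**Lemma 3.3.** *Algorithm 1 is well defined, and the following hold.*

*(a) At all times $\sum_{i,\alpha}q_i^\alpha\le Q$, and at most $Q$ envelopes are unopened.*

*(b) For each injected data packet, the weights of its booked and consumed copies sum to $1$.*

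*(c) Consider a stretch of epochs between two stopping times. Suppose that at most $I$ packets are injected, and that each epoch has at least $N>1$ pairwise opposed clients. Given the past, the stretch lasts at most $\Gamma(I+Q)/N$ rounds in expectation.*

The proofs are in Appendices B and C.

## 4 LOG-BIT ACCELERATED DESCENT WITH NESTED RELAYING

### 4.1 THE ALGORITHM

By Lemma 3.3, throughput is proportional to the number of pairwise opposed clients. Both halves of the summation protocol keep this number proportional to the remaining work. They act on chunks of $D=n^{\mathcal O(h)}$ coordinates.

**Collect.** This procedure brings the sum to client 1. It maintains a set $A\ni1$, initially $\mathcal V$, whose members' vectors add up to the required sum. While $P=|A|-1>0$, it performs the following phase.

1. Start a run with $\ell$ channels. In channel $b$, a member $i\in A$ is a source if bit $b$ of $i-1$ is $1$, and a sink otherwise. In each of its channels, a source supplies its $D$ coordinates, labelled by origin and position.
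2. Stop after line 3 of the first epoch in which at least $P/2$ members have exhausted their supply in some channel. Choose a channel $b$ whose set $U$ of exhausted sources has $|U|\ge P/(2\ell)$.
3. For $k=1,\dots,h$ in turn, flood every held envelope of level $k$ to its addressee. Then flood the held data packets to client 1, which consumes them.
4. Each sink of channel $b$ considers the packets it consumed in that channel whose origin is in $U$. For each, it adds weight times value to the corresponding coordinate of its vector. Remove $U$ from $A$ and discard all packets.

**Deliver$(\boldsymbol w,A)$.** This procedure sends a vector $\boldsymbol w$ known to client 1 to a set $A\not\ni1$. Put $K'=K\ell/(\ell+1)$ and $H=K/\ell$.

1. If $|A|\le H$, regard $\boldsymbol w$ as a single *block* and go to step 3.
2. Form $K$ blocks, each listing the values of $\lceil\dim(\boldsymbol w)/K'\rceil$ harmonic samples of $\boldsymbol w$, on fixed disjoint index sets. Any $K'$ blocks determine $\boldsymbol w$. Take fixed sets $A_1,\dots,A_K\subseteq A$ of size $\lceil|A|/\theta\rceil$ such that every $H$-element subset of $A$ meets more than $K'$ of them. Recursively deliver block $b$ to $A_b$, for each $b$ in turn.
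3. Start a run with one channel per block. A member of $A$ is *pending* until it knows $K'$ blocks, or the single block of step 1. In channel $b$, client 1 and the members that know block $b$ are sources. They supply harmonic samples of that block from disjoint index ranges. Pending members that lack the block are sinks. Blocks are decoded and roles updated in line 1 of each epoch. Stop when no member is pending.

To sum a chunk, run Collect and then Deliver with $A=\mathcal V\setminus\{1\}$. An attempt that exceeds a time limit is restarted. Appendix D sets this limit and shows that the sets $A_b$ exist.

For learning, we quantize gradient differences on a geometrically shrinking grid, as Kajiyama et al. (2021) and Anonymous (2026) do for state differences. The constants $\mu,L,R$ are defined below, and $\kappa=L/\mu$.

---

**Algorithm 2** Log-bit accelerated descent

1. Set $\tau=\kappa^{-1/2}$, $\gamma=1-\tau/4$, $g_s=\tau LR\gamma^s/(2\sqrt d)$ and $\boldsymbol x_0=\boldsymbol z_0=\boldsymbol\sigma_{i,-1}=\boldsymbol0$.
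2. For $s=0,1,\dots$, every client $i$ computes:
   - $\boldsymbol y_s=(\boldsymbol x_s+\tau\boldsymbol z_s)/(1+\tau)$;
   - $\boldsymbol u_{i,s}=\operatorname{round}\big((\nabla f_i(\boldsymbol y_s)-\boldsymbol\sigma_{i,s-1})/g_s\big)$ and $\boldsymbol\sigma_{i,s}=\boldsymbol\sigma_{i,s-1}+g_s\boldsymbol u_{i,s}$;
   - $\sum_j\boldsymbol u_{j,s}$ by the summation protocol, and from it $\bar{\boldsymbol\sigma}_s=\frac1n\sum_j\boldsymbol\sigma_{j,s}$;
   - $\boldsymbol x_{s+1}=\boldsymbol y_s-\bar{\boldsymbol\sigma}_s/L$ and $\boldsymbol z_{s+1}=(1-\tau)\boldsymbol z_s+\tau\boldsymbol y_s-\tau\bar{\boldsymbol\sigma}_s/\mu$.

---

### 4.2 CONVERGENCE RESULTS

**Assumption 4.1.** *$F$ is $\mu$-strongly convex, with minimizer $\boldsymbol x^\star$.*

**Assumption 4.2.** *Every $\nabla f_i$ is $L$-Lipschitz. The clients know $\mu$, $L$, and a number $R>0$ with $\|\boldsymbol x^\star\|\le R$ and $\|\nabla f_i(\boldsymbol0)\|\le LR$ for all $i$.*

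**Assumption 4.3.** *Communication follows the model of Sections 2.1 and 2.2.*

**Theorem 4.1.** *Suppose Assumption 4.3 holds, and let $1\le h\le\ell$. For a suitable prime $p$ with $n^2<p\le n^{\mathcal O(h)}$, the summation protocol uses words of $m=\mathcal O(h^2\log n)$ bits and gives every client the exact sum. It never errs, and against every adversary its expected number of rounds is at most*

$$T(d)=2^{\mathcal O(h)}\,\Delta\,n^{2/h}\,\ell^{10}\,d+n^{\mathcal O(h)}.$$

A constant $h>2/\zeta$ gives $\mathcal O(\Delta n^\zeta d)+\mathrm{poly}(n)$. The choice $h=\lceil\sqrt\ell\rceil$ gives $\Delta\,2^{\mathcal O(\sqrt{\log n})}d+n^{\mathcal O(\sqrt{\log n})}$.

To spread $k$ tokens of $\mathcal O(\log n)$ bits, flood the number that each client holds and give each token its own $\mathcal O(1)$ coordinates. Summation then completes the task in $\mathcal O(T(k))$ expected rounds.

**Theorem 4.2.** *Suppose Assumptions 4.1–4.3 hold, and let $0<\varepsilon<1$. Algorithm 2, with the same word length, gives all clients a common model $\boldsymbol x$ with $\|\boldsymbol x-\boldsymbol x^\star\|\le\varepsilon R$. Its expected number of rounds is at most*

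$$\Big\lceil4\sqrt\kappa\,\ln\frac{\sqrt{2\kappa}}\varepsilon\Big\rceil\cdot T\Big(d\,\big\lceil\log_n(19\kappa\sqrt d)\big\rceil\Big).$$

For large $d$, this is within a factor $\mathcal O(\Delta n^\zeta)$ of the time needed to stream the same quantized gradients over one fixed link. The local losses may be heterogeneous and need not be convex. The proofs are in Appendices D and E.

## 5 CONCLUSIONS

On bounded-degree networks, an adversary that rewires the graph in every round cannot impose a fixed polynomial slowdown on high-dimensional summation with logarithmic broadcasts. Accelerated learning inherits the same rate.

The result concerns capacity and is not a practical method, since the additive term is a polynomial of high degree. The protocol also needs identifiers, private randomness and undirected links. It remains open whether the factor $\Delta$ can be removed, whether $n^\zeta$ can be made polylogarithmic, and whether a deterministic protocol can do as well.

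## REFERENCES

- Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén, N. Shavit. Slide—the key to polynomial end-to-end communication. *J. Algorithms*, 1997.
- Anonymous. Log-bit distributed learning with harmonic modulation. Manuscript, 2026.
- J. Augustine, C. Avin, M. Liaee, G. Pandurangan, R. Rajaraman. Information spreading in dynamic networks under oblivious adversaries. *DISC*, 2016.
- B. Awerbuch, A. Brinkmann, C. Scheideler. Anycasting in adversarial systems: routing and admission control. *ICALP*, 2003.
- B. Awerbuch, T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. *STOC*, 1994.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
- C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, E. Viola. On the complexity of information spreading in dynamic networks. *SODA*, 2013.
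- B. Haeupler, D. Karger. Faster information dissemination in dynamic networks via network coding. *PODC*, 2011.
- B. Haeupler, F. Kuhn. Lower bounds on information dissemination in dynamic networks. *DISC*, 2012.
- Y. Kajiyama, N. Hayashi, S. Takai. Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions. *IEEE Trans. Autom. Control*, 2021.
- D. Kovalev, E. Gasanov, P. Richtárik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
- F. Kuhn, N. Lynch, R. Oshman. Distributed computation in dynamic networks. *STOC*, 2010.
- A. Nedić, A. Olshevsky, A. Ozdaglar, J. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Trans. Autom. Control*, 2009.
- M. Neely, R. Urgaonkar. Optimal backpressure routing for wireless networks with multi-receiver diversity. *Ad Hoc Networks*, 2009.
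- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- I. Reed, G. Solomon. Polynomial codes over certain finite fields. *J. SIAM*, 1960.
- M. Sipser. Expanders, randomness, or time versus space. *J. Comput. Syst. Sci.*, 1988.
- L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Autom. Control*, 1992.
- A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
- L. Wang, Z. Ren, D. Yuan, G. Shi. Distributed solvers for network linear equations with scalarized compression. arXiv:2401.06332, 2024.

## A NOTATION

The norm $\|\cdot\|$ is Euclidean, and $\operatorname{round}$ takes each coordinate to a nearest integer. Constants in $\mathcal O(\cdot)$ are absolute, except that they may depend on $\zeta$ in statements that fix $\zeta$. The notation $\widetilde{\mathcal O}$ hides logarithmic factors.

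## B PROOF OF LEMMA 3.2: NETWORK EXCITATION

*Proof.* The score is linear in $\pi$. By the minimax theorem, it suffices to fix a distribution on connected graphs and find a strategy with large expected score.

Let $a_{ij}$ be the probability that $\{i,j\}$ is an edge, and call it the *frequency* of that edge. By connectivity, the edges crossing any cut have total frequency at least $1$. Put

$$S_i=\max_\alpha\ \phi_i^\alpha\sum_{j\text{ below }i\text{ for }\alpha}a_{ij}.$$

The best expected score is $\sum_iS_i$.

**Step 1: reduction to one client.** Call an edge *steep* if its gap is at least $\delta$. Prices are at most $1$, so in some channel one end of a steep edge is below the other, whose price is at least $\delta$. There are at most $K$ channels. Hence the steep edges have total frequency at most $(K/\delta)\sum_iS_i$.

For each of the $N$ given clients $v$, define

$$W_k(v)=\{i:\operatorname{gap}(i,v)\le2\delta(h-k)\},\qquad0\le k\le h.$$

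The sets $W_0(v)$ are disjoint, because $2\delta h=1/5$. Let $\Sigma_v=\sum_{i\in W_0(v)}S_i$, and let $\Theta_v$ be the total frequency of steep edges meeting $W_0(v)$. Set

$$\Lambda=19n^{1/h},\qquad J=\lceil\log_2(1/r_0)\rceil=\mathcal O(\ell),\qquad S_\star=\frac{nr_0}{700J\Lambda^2}.$$

We will show that

$$\Sigma_v+\Theta_v\ge S_\star\quad\text{for each }v.\tag{B.1}$$

Summing over $v$ gives $NS_\star\le(1+2K/\delta)\sum_iS_i$. This proves the lemma with $\Gamma_0=(1+2K/\delta)/S_\star$.

Suppose that (B.1) fails for some $v$, and write $W_k=W_k(v)$. Then $\Sigma_v<S_\star$ and $\Theta_v<1/2$.

**Step 2: distances.** For $1\le k\le h$, let $\rho_k$ be the directed shortest-path distance on $\mathcal V$ when each arc $i\to j$ has length $\phi_i^{(j,k)}$. Let $\rho_0$ be $0$ on the diagonal and infinite elsewhere. The symmetric function $\varrho_k(i,j)=\max\{\rho_k(i,j),\rho_k(j,i)\}$ satisfies the triangle inequality.

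Adding (4) along a shortest path gives $\phi_i^\alpha\le\phi_j^\alpha+\rho_k(i,j)+n\eta$ for every $\alpha$ of level $k+1$. Applying this first to envelope types and then to channels, we obtain, for $1\le k\le h$,

$$\rho_k(i,j)\le\phi_i^{(j,k)}\le\rho_{k-1}(i,j)+n\eta,\tag{B.2}$$

$$\operatorname{gap}(i,j)\le\varrho_h(i,j)+n\eta\le\varrho_k(i,j)+r_0.\tag{B.3}$$

For $k=1$, (B.2) is immediate from the definition of $\rho_0$.

**Step 3: covers.** Put $r_k=\Lambda^kr_0$, so that $r_h=19^hnr_0=\delta/17$. A *$k$-cover* is a partition of $W_k$ into cells. Each cell has a center $c\in\mathcal V$ and a radius $r\ge r_k$, with $\varrho_k(i,c)\le r$ for all its members $i$. The *size* of the cover is the sum of its radii.

We construct a $k$-cover of size at most $18^knr_0$ for every $k\le h$. For $k=h$ this is a contradiction, since the cell containing $v$ alone has radius at least $19^hnr_0$.

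For $k=0$, take singletons of radius $r_0$. Now let a $(k-1)$-cover of size $M$ be given. It has at most $M/r_{k-1}$ cells. By (B.2), a member $i$ of a cell with center $c$ and radius $r$ satisfies

$$\varrho_k(i,c)\le2r,\qquad\phi_i^{(c,k)}\le2r.\tag{B.4}$$

Distances and balls below refer to $\varrho_k$. Link two cells if $\varrho_k(c,c')\le8(r+r')$, and call the connected components *clusters*. The *mass* of a cluster is the sum of its radii. Following a simple chain of links shows that the members and centers of a cluster form a set of diameter at most $16$ times its mass.

Call a cluster *large* if its mass is at least $r_k$. Call it *small* if its mass is less than $r_k$ and it meets $W_k$. Large and small clusters together cover $W_k$.

By (B.3), all members of a small cluster lie within gap $16r_k+r_0\le\delta$ of one point of $W_k$. An edge that leaves the cluster and is not steep therefore ends in $W_{k-1}$, hence in another cluster. The cluster is not all of $\mathcal V$, because $N\ge2$. Since $\Theta_v<1/2$, it follows that

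$$\text{each small cluster has edges of total frequency at least }1/2\text{ to other clusters.}\tag{B.5}$$

**Step 4: every edge between clusters scores.** Let such an edge join $i$, in a cell with center $c'$ and radius $r'$, to $j$, in a cell with center $c$ and radius $r$. Put $\lambda=\varrho_k(c,c')$. Then

$$16r_{k-1}\le8(r+r')<\lambda\le1.$$

Name the two ends so that $\rho_k(c',c)=\lambda$, and call the cell of $j$ the *head* of the edge. By (B.2) and (B.4),

$$\phi_i^{(c,k)}\ge\rho_k(i,c)\ge\lambda-2r'\ge\tfrac34\lambda,\qquad\phi_j^{(c,k)}\le2r\le\tfrac14\lambda.\tag{B.6}$$

Thus $j$ is below $i$ for the type $(c,k)$.

The *scale* of the edge is the power of two $\bar\lambda\in[\lambda,2\lambda)$. There are at most $J$ scales. Both ends of the edge lie in $\operatorname{Ball}(c,2\bar\lambda)$.

Call a pair (head, scale) *busy* if its edges have total frequency at least $a_\star=1/(64J\Lambda)$, and call those edges busy too. For a busy pair, (B.6) gives

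$$\sum_{i\in W_0\cap\operatorname{Ball}(c,2\bar\lambda)}S_i\ge\tfrac38\bar\lambda\,a_\star.$$

Scan the balls of busy pairs in order of decreasing scale, and select each one that is disjoint from those already selected. The selected balls satisfy

$$\sum\bar\lambda\le\frac{8\Sigma_v}{3a_\star}.\tag{B.7}$$

As in Vitali's lemma, both ends of any busy edge lie in $\operatorname{Ball}(c,6\bar\lambda)$ for some selected pair.

**Step 5: the new cover.** We form three kinds of cells.

- Each large cluster becomes a cell whose radius is $16$ times its mass. These radii sum to at most $16M$.
- A small cluster that meets a busy edge lies within $6\bar\lambda+16r_k\le4\Lambda\bar\lambda$ of a selected center. Each selected center receives one cell of radius $4\Lambda\bar\lambda\ge r_k$, and these clusters are assigned to such cells. By (B.7), the radii sum to at most $700J\Lambda^2\Sigma_v\le nr_0$.
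- Each remaining small cluster becomes a cell of radius $16r_k$. The non-busy edges between clusters have total frequency at most $a_\star JM/r_{k-1}$, and each meets two clusters. By (B.5), at most $4a_\star JM/r_{k-1}$ small clusters remain. Their radii sum to at most $64a_\star J\Lambda M=M$.

Intersect these cells with $W_k$ and drop the empty ones. The result is a $k$-cover of size at most $17M+nr_0\le18^knr_0$. This completes the induction and proves (B.1). $\square$

## C PROOF OF LEMMA 3.3: THROUGHPUT OF NESTED RELAYING

*Proof.* In line 2, each client reports, for each type, how many packets it holds, how many it has extracted, and how many it has sealed for each addressee. These counters determine all prices. Together with roles and supplies, they fill $n^{\mathcal O(1)}$ words. Choose $E\ge\Gamma$ large enough to flood them one at a time, and then choose

$$B\ge\max\{n^4E^2,\ (nE+2n^2)/\eta\}.$$

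Since $h\le\ell$, both can be taken to be $n^{\mathcal O(1)}$.

**Bounded queues.** Prices never exceed $1$. Line 3 respects this bound by definition. Line 4 raises only prices below $1-\eta$, each time by at most $1/B$. Line 6 raises only prices that were at most $1-\delta$ when frozen, by at most $nE/B\le\delta$ in total. Opening an envelope changes no $q_i^\alpha$.

Let $U_k$ be the number of unopened envelopes of level $k$, with $U_0=0$. Each of them has a copy that is either held by a client other than its addressee or sealed in an unopened envelope of level $k-1$. Hence $U_k\le n^2B^k+U_{k-1}$, and so

$$U_k\le2n^2B^k.\tag{C.1}$$

This proves (a).

A client with price at least $\eta$ in a type of level $k$ holds at least $\eta B^k-2n^2B^{k-1}\ge E$ packets of that type. So the packets required in lines 4 and 6 are available.

**Weights.** When $u$ neighbors take a data packet of weight $\beta$, the resulting weights total $u\beta+(1-u)\beta=\beta$. A sealed data packet stays booked once and is extracted at most once. This proves (b).

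**Drift.** Define

$$\Psi=\sum_{i,\alpha}\frac{(q_i^\alpha)^2}{2B^{\operatorname{level}(\alpha)}}\in[0,Q].$$

Consumption does not increase $\Psi$, and each injection adds at most $1$. Each sealing changes $\Psi$ by at most $-\eta+3/(2B)<0$. In particular, line 4 terminates.

No envelope is opened in lines 2–4. By (C.1), when prices are frozen, a sink has price at most $2n^2/B\le\eta$ in its channel, and a source with supply left has price at least $1-\eta$. Opposed clients therefore have gap at least $1/2$. By Lemma 3.2, $S(\pi,\mathcal G_t)\ge N/\Gamma_0$ in every round of line 6, whichever graph the adversary chooses.

Condition on the past, on $\mathcal G_t$, and on client $i$ drawing $\alpha$. Suppose that $\nu\le\Delta$ neighbors are below $i$ for $\alpha$. Each takes the packet independently with probability $\xi=\delta/(2\Delta)$. Valued at the frozen prices, the expected change in the queues caused by this broadcast is at most

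$$\nu\xi(1-\delta)\phi_i^\alpha-\nu\xi(1-\xi)^{\nu-1}\phi_i^\alpha\le-\nu\xi(\delta-\Delta\xi)\phi_i^\alpha=-\frac{\delta^2}{4\Delta}\,\nu\phi_i^\alpha.$$

Sum over clients and rounds. The part of the change in $\Psi$ during line 6 that is linear in the queue changes has expectation at most

$$-\frac{E\delta^2N}{4\Delta\Gamma_0}=-\frac{4EN}\Gamma.$$

The absolute queue changes total at most $n^2E$, so the quadratic part is at most $n^4E^2/(2B)\le1$.

Lines 1–5 are determined by the state at the start of the epoch. Since $E\ge\Gamma$, an epoch of the stretch that injects $I_e$ packets satisfies

$$\mathbb E[\Psi_{\rm end}-\Psi_{\rm start}-I_e\mid\text{past}]\le-2EN/\Gamma.$$

Sum this inequality over the stretch, truncated after finitely many epochs, and remove the truncation by monotone convergence. Each epoch lasts $2E$ rounds and $0\le\Psi\le Q$, so (c) follows. $\square$

## D PROOF OF THEOREM 4.1: EXACT SUMMATION

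*Proof.* We first bound the cost of one chunk of length $D$.

**Collect.** Every member of $U$ has injected all its coordinates in channel $b$. By induction on the level, step 3 opens every envelope, so every booked data packet is consumed. By Lemma 3.3(b), step 4 adds exactly the sum of the vectors of $U$ to the sinks of channel $b$. These sinks include client 1 and are disjoint from $U$. The sum over $A$ is therefore preserved.

Before the run stops, more than $P/2$ members other than client 1 have supply left in all their channels. They and client 1 are pairwise opposed, because any two of their labels differ in some bit. At most $\ell PD$ packets are injected. By Lemma 3.3(c), the expected length of the run is at most $2\Gamma(\ell D+Q)+E$. Step 3 takes $n^{\mathcal O(h)}$ rounds, including the announcement of how many packets each client will flood.

Each phase multiplies $P$ by at most $1-1/(2\ell)$, so there are $\mathcal O(\ell^2)$ phases. The expected cost of Collect is

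$$\mathcal O(\ell^3\Gamma D)+n^{\mathcal O(h)}.\tag{D.1}$$

**The sets $A_b$ exist.** Choose them independently and uniformly among subsets of the prescribed size. Fix $H$ members of $A$ and $K-K'=2\theta\ell$ of the sets. The probability that these members avoid all those sets is at most

$$(1-1/\theta)^{2\theta\ell H}\le e^{-2K}.$$

There are at most $n^H2^K\le2^{2K}$ such choices, so a suitable family exists. All clients use the lexicographically first one.

**One run of Deliver.** Correctness follows from Lemma 3.1. Suppose that $P\ge1$ members are pending. We claim that at least $P/H+1$ clients are pairwise opposed.

Client 1 is opposed to every pending member, which settles the case $|A|\le H$. Otherwise, two pending members that know different sets of blocks are opposed. No $H$ pending members know the same set, since together they were given more than $K'$ blocks. The claim follows.

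Let the vector have length $D'$. The blocks then have total length at most $2D'+K$. Consider the stretch that starts with $P$ pending members and lasts while more than $P/2$ remain. A sink stops consuming in a channel once it can decode the block, and it consumes at most $Q$ packets in one epoch. So at most $P(2D'+K+KQ)$ distinct samples are consumed during the stretch.

Injected samples are distinct, and by Lemma 3.3(b) each has a booked or consumed copy. Hence

$$I\le Q+P(2D'+K+KQ).$$

By Lemma 3.3(c) with $N=P/(2H)+1$, the stretch has expected length $\mathcal O(\Gamma H(D'+KQ))$. The run ends after at most $\ell+1$ such stretches and one final report.

**The recursion.** At depth $j$ there are $K^j=\theta^{2j}$ calls. Each has a set of size $\lceil(n-1)/\theta^j\rceil$ and a vector of length $\lceil D/(K')^j\rceil$. Since $H\ge\theta$, every depth that occurs has $\theta^j\le n$. Thus $j\le\ell$ and $K^j\le n^2$. The vectors at one depth have total length at most

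$$(1+1/\ell)^jD+n^2\le3D+n^2.$$

Since $H=\mathcal O(\ell^3)$, the expected cost of Deliver is

$$\mathcal O(\ell^5\Gamma D)+n^{\mathcal O(h)}.\tag{D.2}$$

**Chunks and word length.** The additive terms in (D.1) and (D.2) do not depend on $D$ or $p$. Choose $D=n^{\mathcal O(h)}$ at least as large as both. The expected cost of one chunk is then at most some $T_1=\mathcal O(\ell^5\Gamma D)=n^{\mathcal O(h)}$.

Restart a chunk from its original inputs if it is unfinished after $2T_1$ rounds. An epoch injects at most $Q$ packets and creates at most $Q$ envelopes. So within one attempt, all counters and serial numbers are at most $n^{\mathcal O(h)}$.

Give each client its own range of $2T_1Q+1$ sample indices, so that no source in Deliver runs out. By Bertrand's postulate, a prime $p$ with $n^2<p\le n^{\mathcal O(h)}$ accommodates these ranges and the indices that define the blocks. A word contains at most $h$ envelope headers and one data packet, each of $\mathcal O(h\log n)$ bits. Hence $m=\mathcal O(h^2\log n)$.

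The bounds above also hold for stretches cut off at the time limit, given any past. Each attempt therefore has expected length at most $T_1$, and by Markov's inequality it fails with probability at most $1/2$. All $\lceil d/D\rceil$ chunks together cost at most

$$2T_1\lceil d/D\rceil=\mathcal O\big(\ell^5\Gamma(d+D)\big)$$

rounds in expectation. Substituting $\Gamma=2^{\mathcal O(h)}\Delta n^{2/h}\ell^5$ gives the theorem. $\square$

## E PROOF OF THEOREM 4.2: CONVERGENCE RATE

*Proof.* Sums are exact, so all clients hold the same iterates. Define

$$V(\boldsymbol x,\boldsymbol z)=F(\boldsymbol x)-F(\boldsymbol x^\star)+\tfrac\mu2\|\boldsymbol z-\boldsymbol x^\star\|^2,\qquad V_s=V(\boldsymbol x_s,\boldsymbol z_s).$$

**The exact step.** Drop the index $s$. Let $(\boldsymbol x^+,\boldsymbol z^+)$ be the update with $\boldsymbol v=\nabla F(\boldsymbol y)$ in place of $\bar{\boldsymbol\sigma}$, and put $\boldsymbol w=(1-\tau)\boldsymbol z+\tau\boldsymbol y$. Then

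$$F(\boldsymbol x^+)\le F(\boldsymbol y)-\frac{\|\boldsymbol v\|^2}{2L},\qquad\tfrac\mu2\|\boldsymbol z^+-\boldsymbol x^\star\|^2=\tfrac\mu2\|\boldsymbol w-\boldsymbol x^\star\|^2-\tau\boldsymbol v^\top(\boldsymbol w-\boldsymbol x^\star)+\frac{\|\boldsymbol v\|^2}{2L}.$$

Also $\tau(\boldsymbol w-\boldsymbol x^\star)=\tau(\boldsymbol y-\boldsymbol x^\star)+(1-\tau)(\boldsymbol y-\boldsymbol x)$. Convexity of the squared norm gives

$$\begin{aligned}V(\boldsymbol x^+,\boldsymbol z^+)\le{}&(1-\tau)\big[F(\boldsymbol y)+\boldsymbol v^\top(\boldsymbol x-\boldsymbol y)-F(\boldsymbol x^\star)+\tfrac\mu2\|\boldsymbol z-\boldsymbol x^\star\|^2\big]\\&+\tau\big[F(\boldsymbol y)+\boldsymbol v^\top(\boldsymbol x^\star-\boldsymbol y)+\tfrac\mu2\|\boldsymbol y-\boldsymbol x^\star\|^2-F(\boldsymbol x^\star)\big].\end{aligned}$$

By Assumption 4.1, the right side is at most $(1-\tau)V(\boldsymbol x,\boldsymbol z)$.

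**The rounding error.** The error $\boldsymbol e_s=\bar{\boldsymbol\sigma}_s-\nabla F(\boldsymbol y_s)$ satisfies $\|\boldsymbol e_s\|\le\sqrt d\,g_s/2=\tau LR\gamma^s/4$. By smoothness, $\sqrt{F-F(\boldsymbol x^\star)}$ is $\sqrt{L/2}$-Lipschitz. The triangle inequality in $\mathbb R^2$ then gives

$$\sqrt{V_{s+1}}\le(1-\tau/2)\sqrt{V_s}+\|\boldsymbol e_s\|/\sqrt L.$$

Since $V_0\le LR^2$, induction yields $\sqrt{V_s}\le\sqrt L\,R\gamma^s$. Thus $\boldsymbol x_s$, $\boldsymbol z_s$ and $\boldsymbol y_s$ all lie within $\sqrt{2\kappa}\,R\gamma^s$ of $\boldsymbol x^\star$. This is at most $\varepsilon R$ after the stated number of iterations.

**The transmitted integers.** For $s\ge1$, using $\gamma\ge3/4$,

$$\|\boldsymbol u_{i,s}\|_\infty\le\frac{L\|\boldsymbol y_s-\boldsymbol y_{s-1}\|+g_{s-1}/2}{g_s}+\frac12\le\frac43\Big(4\sqrt2\,\kappa\sqrt d+\frac12\Big)+\frac12\le9\kappa\sqrt d.$$

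For $s=0$, the same bound follows from $\|\nabla f_i(\boldsymbol0)\|\le LR$.

Add $\lfloor9\kappa\sqrt d\rfloor$ to each entry and write the result with $\lceil\log_n(19\kappa\sqrt d)\rceil$ digits in base $n$. A sum of $n$ digits is less than $n^2<p$. One application of Theorem 4.1 to the digit vectors therefore recovers $\sum_i\boldsymbol u_{i,s}$ over the integers. Multiplying its cost by the number of iterations completes the proof. $\square$
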